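\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\erk}{\varepsilon_{\mathrm{rk}}}
\newcommand{\enn}{\varepsilon_{\mathrm{nn}}}
\newcommand{\G}{\widetilde{\mathcal G}_\Phi}
\newcommand{\T}{\mathcal T}
\newcommand{\Net}{\mathcal N_\Theta}

\title{Exact Gating: A Short Proof of the\\ CATO Approximation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Axial attention lets a neural operator exchange information across a structured
mesh at low cost. Cheng, Wang, Sch\"onlieb and Aviles-Rivero proved that one block
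of their Charted Axial Transformer Operator (CATO) approximates every charted
axial low-rank operator, even when the chart is perturbed. Their proof applies
multivariate universal approximation twice, tracks the resulting errors through
the block, and adds a stability estimate for the chart. We prove the full theorem
without these steps. On a finite set of positions, a map that is affine at each
position is exactly a two-layer ReLU network, given by a one-line formula. Using
this formula twice realizes the low-rank part of the operator with no error, and
one limit then covers all the other activations allowed in the original proof.
The argument also gives a stronger conclusion: the chart-perturbation term
disappears, and for ReLU so does the network error.
\end{abstract}

\section{Introduction}

Neural operators learn the map from the data of a partial differential equation
to its solution. Attention supplies the long-range interactions that such maps
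require, and restricting it to the rows and columns of a mesh keeps it
affordable. CATO \cite{cato} combines this axial attention with a learned
coordinate chart.

The main theoretical result on CATO \cite[Theorem~3.4]{cato} concerns operators
that consist of weighted row averages, weighted column averages and a pointwise
term, up to a remainder of relative size $\erk$. On inputs of norm at most $M$,
one block approximates such an operator within $\erk M+\enn$, for any $\enn>0$.
If the chart moves by $\delta$, the bound grows by $C_{\mathrm{chart}}M\delta$.
Attention computes averages directly, so the work lies in making the pointwise
networks multiply a field by a coefficient that depends on position. In
\cite{cato} these products are treated as general continuous functions of several
variables.

\emph{Our starting point is that position takes only finitely many values, and at
each of them the product is linear in the field.} The network only has to select
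one of finitely many affine maps, and ReLU units can do this exactly. This leads
to the following results.

\begin{itemize}
\item We give a short, self-contained proof of both assertions of the theorem,
based on the single identity \eqref{eq:gate}.
\item We show that a ReLU block realizes the low-rank part exactly. The resulting
bound $\erk M$ is the best possible.
\item We show that one choice of parameters serves every chart, so the theorem
needs no stability estimate.
\end{itemize}

\section{Related Work}

\paragraph{Approximation by Averaging and Attention.}
Lanthaler, Li and Stuart \cite{ano} showed that an average placed between
pointwise networks suffices for universal approximation of operators. Wen and
Mishra \cite{wen} applied this to Transolver by setting its slice logits to zero.
De Feo \cite{defeo} realizes shallow networks exactly inside masked transformers
and then transfers classical approximation theorems. His one-block construction
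uses free positional vectors and at least one head per token, so it does not
directly give the head counts required here.

\paragraph{Exact ReLU Constructions.}
Projecting a finite set onto a line is a standard step in interpolation by
networks; see Zhang et al.\ \cite{zhang}. Bubeck et al.\ \cite[Section~3]{bubeck},
adapting a construction of Baum, use a few ReLU units to fit the data in a thin
slab without affecting the other data. Switching off a bounded signal by a large
offset is also standard; see, for example, \cite[Lemma~B.2]{anand}.
Lemma~\ref{lem:gate} is a variant of these devices. Passing to another activation
by approximating each ReLU unit is likewise known, and is studied systematically
by Zhang, Lu and Zhao \cite{beyond}. We prove the forms that we use.

\paragraph{Comparison with the Existing Proof.}
The only earlier proof of the theorem that we know is \cite[Appendix~B]{cato}. We
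take from it the use of zero queries and keys, and the order of operations:
multiply, average, multiply. That proof encloses the hidden states in an enlarged
box, chooses a tolerance by uniform continuity, and approximates six families of
functions in the lifting network. It then propagates their errors through the
heads, applies universal approximation again in the feed-forward network, and
proves a separate perturbation lemma. Here every hidden state of the ReLU block is
given by an equality, so there are no tolerances to coordinate. The only function
ever approximated is $\max(t,0)$, and the perturbation statement follows from the
construction itself.

\section{Methodology}

\paragraph{Problem statement.}
As in \cite{cato}, fix a mesh $X=(x_{ij})$ with $x_{ij}\in\R^2$, $1\le i\le H$,
$1\le j\le W$, and a chart
$\zeta_{ij}=\Phi_{\mathrm{chart}}(x_{ij})\in K\subset[-1,1]^2$. Let $S=\{x_{ij}\}$
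be the finite set of positions. Nodes may coincide, and the chart need not be
injective. The aim is to approximate an operator uniformly on
$B_M=\{f\in\R^{H\times W}:\|f\|_2\le M\}$, where $\|\cdot\|_2$ is the Euclidean
norm of the array.

\subsection{The Core CATO Block}

A \emph{two-layer network} is an affine map, followed by an activation $\sigma$ in
each coordinate, followed by an affine map. The \emph{one-block core CATO} of
width $C$ has two such networks, $\Phi_{\mathrm{pre}}$ and $\mathrm{MLP}$, and
computes
\begin{gather*}
h_{ij}=\Phi_{\mathrm{pre}}(x_{ij},f_{ij})\in\R^C,\qquad
\widetilde h=h+\mathcal A(h,\zeta),\\
\Net(f,X)_{ij}
=w_{\mathrm{out}}^\top\bigl(\widetilde h_{ij}+\mathrm{MLP}(\widetilde h_{ij})\bigr)
+b_{\mathrm{out}}.
\end{gather*}
The attention $\mathcal A$ is a row part plus a column part. Each part splits the
queries $W_Qh$, keys $W_Kh$ and values $W_Vh$ into heads, and rotates the queries
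and keys by angles determined by $\zeta$. It averages the values along the row or
column, weighted by the softmax of the query--key products. It then concatenates
the heads and applies a matrix $W_O^{\mathrm{row}}$ or $W_O^{\mathrm{col}}$.

We always take $W_Q=W_K=0$ and $W_V=I$. All softmax weights are then uniform, so
for every chart and any numbers of heads,
\begin{equation}\label{eq:avg}
\mathcal A(h,\zeta)_{ij}
=W_O^{\mathrm{row}}\Bigl(\frac1W\sum_{t=1}^W h_{it}\Bigr)
+W_O^{\mathrm{col}}\Bigl(\frac1H\sum_{p=1}^H h_{pj}\Bigr).
\end{equation}

\subsection{Activation Functions}

Write $t_+=\max(t,0)$ for ReLU. Call $\sigma$ \emph{admissible} if there are
two-layer $\sigma$-networks $\rho_k:\R\to\R$ such that
\begin{equation}\label{eq:adm}
\rho_k(t)\to t_+\quad\text{uniformly on bounded intervals.}
\end{equation}
The activation is left unspecified in \cite{cato}, where the proof assumes that
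it has the universal approximation property. Condition \eqref{eq:adm} is a single
univariate instance of that property, so no generality is lost.

For ReLU, GELU, SiLU and softplus, $|\sigma(t)-t_+|$ is bounded, so
$\rho_k(t)=\sigma(kt)/k$ verifies \eqref{eq:adm} directly. More generally, every
continuous nonpolynomial $\sigma$ is admissible, because its two-layer networks
are dense in the continuous functions on any compact interval \cite{leshno}. The
proofs below use only \eqref{eq:adm}.

\subsection{Theoretical Results}

Which operators should one block be able to represent? We recall the class from
\cite[Definition~3.1]{cato}.

\begin{definition}[Charted axial low-rank operator]\label{def}
Given continuous $a_r,b_r,c_s,d_s,\ell:K\to\R$, for $1\le r\le R_\xi$ and
$1\le s\le R_\eta$, put
\[
(\T_\zeta f)_{ij}
=\sum_{r=1}^{R_\xi}\frac{a_r(\zeta_{ij})}{W}\sum_{t=1}^W b_r(\zeta_{it})f_{it}
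+\sum_{s=1}^{R_\eta}\frac{c_s(\zeta_{ij})}{H}\sum_{p=1}^H d_s(\zeta_{pj})f_{pj}
+\ell(\zeta_{ij})f_{ij}.
\]
An operator $\G:B_M\to\R^{H\times W}$ is
\emph{$(R_\xi,R_\eta,\erk)$-charted axial low-rank} if some such $\T_\zeta$
satisfies $\|\G f-\T_\zeta f\|_2\le\erk\|f\|_2$ for all $f\in B_M$.
\end{definition}

\begin{lemma}[Exact gating by position]\label{lem:gate}
Let $S\subset\R^2$ be finite, let $Z\subset\R^q$ be bounded, and let
$F:S\times\R^q\to\R^C$ be affine in its second argument. Then $F$ agrees on
$S\times Z$ with a two-layer ReLU network.
\end{lemma}

The dependence of $F$ on position is arbitrary. The lemma therefore supplies both
the multiplication before the averages and the multiplication after them.

\begin{lemma}[Exact realization]\label{lem:exact}
For every $\T_\zeta$ as in Definition~\ref{def}, there is a one-block core CATO
with ReLU activation, $R_\xi$ row heads, $R_\eta$ column heads and attention of
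the form \eqref{eq:avg} such that $\Net(f,X)=\T_\zeta f$ for all $f\in B_M$.
\end{lemma}

Apart from its ReLU units, this block consists of affine maps that ignore the
chart input. Both the activation and the chart can therefore be replaced.

\begin{theorem}[Approximation by one block; Theorem~3.4 of \cite{cato}]\label{thm}
Let $\sigma$ be admissible, let $\G$ be $(R_\xi,R_\eta,\erk)$-charted axial
low-rank, and let $\enn>0$.
\begin{enumerate}
\item[(i)] For some width $C$, there is a one-block core CATO with $R_\xi$ row
heads and $R_\eta$ column heads such that
\begin{equation}\label{eq:main}
\sup_{f\in B_M}\|\Net(f,X)-\G f\|_2\le\erk M+\enn.
\end{equation}
\item[(ii)] Suppose that $|a_r|\le A_r$, $|b_r|\le B_r$, $|c_s|\le C_s$,
$|d_s|\le D_s$, and that each coefficient function $g$ is $L_g$-Lipschitz. Set
\[
C_{\mathrm{chart}}=\sum_r(L_{a_r}B_r+A_rL_{b_r})
+\sum_s(L_{c_s}D_s+C_sL_{d_s})+L_\ell.
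\]
If a chart $\widehat\zeta_{ij}\in K$ satisfies
$\max_{i,j}\|\widehat\zeta_{ij}-\zeta_{ij}\|\le\delta$, then there is a block with
the same numbers of heads and with chart $\widehat\zeta$ such that
\begin{equation}\label{eq:pert}
\sup_{f\in B_M}\|\Net(f,X)-\G f\|_2\le\erk M+C_{\mathrm{chart}}M\delta+\enn.
\end{equation}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:proofs} contains the three proofs. They show more than is
stated: the block in (i) satisfies \eqref{eq:main} whichever chart it is given,
and for ReLU one may take $\enn=0$.

\section{Analysis of the Construction}

The observations in this section are not needed for the proof.

\paragraph{Size.}
Any width $C\ge2(R_\xi+R_\eta)+4$ that can be split into the required heads will
do. For ReLU, GELU, SiLU and softplus, the construction uses at most
$4HW(R_\xi+R_\eta+3)$ hidden units in $\Phi_{\mathrm{pre}}$ and $4HW$ in
$\mathrm{MLP}$. These sizes do not depend on $\enn$, on $M$ or on the coefficient
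functions.

\paragraph{Sharpness.}
Let $H,W\ge2$, let $e_{ij}$ be the standard basis arrays, and take
$\G f=\erk f_{22}e_{11}$. This satisfies Definition~\ref{def} with $\T_\zeta=0$.
The output of any core block at $(1,1)$ depends only on the first row and column
of $f$. It is thus the same for the two inputs $\pm Me_{22}$, whose targets there
are $\pm\erk M$. Hence no block has error below $\erk M$.

\paragraph{Blocks built from perturbed coefficients.}
In \cite{cato}, the block in (ii) approximates $\T_{\widehat\zeta}$ rather than
$\T_\zeta$. Our construction allows this choice too, and it also gives
\eqref{eq:pert}. Let $P$ and $Q$ replace each entry of an array by its row mean
and its column mean, respectively. Both are orthogonal projections. Let $[g]$ and
$[\widehat g]$ denote entrywise multiplication by $g(\zeta_{ij})$ and
$g(\widehat\zeta_{ij})$, so that $\|[\widehat g]-[g]\|\le L_g\delta$. Then
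$\T_\zeta=\sum_r[a_r]P[b_r]+\sum_s[c_s]Q[d_s]+[\ell]$, and
\[
[\widehat a_r]P[\widehat b_r]-[a_r]P[b_r]
=([\widehat a_r]-[a_r])P[\widehat b_r]+[a_r]P([\widehat b_r]-[b_r])
\]
has norm at most $(L_{a_r}B_r+A_rL_{b_r})\delta$. Treating the column terms in the
same way and summing gives
$\|\T_{\widehat\zeta}-\T_\zeta\|\le C_{\mathrm{chart}}\delta$. So $\G$ is
$(R_\xi,R_\eta,\erk+C_{\mathrm{chart}}\delta)$-charted axial low-rank for the
chart $\widehat\zeta$, and (i) applies.

\section{Conclusion}

The CATO approximation theorem follows from one gating identity, used once on
each side of an average. For ReLU the low-rank part of the operator is represented
exactly, and other activations follow by a limit. The chart supplied to the
attention layer has no effect on the construction.

\paragraph{Limitations.}
Like the theorem, the proof concerns a fixed mesh. Its hidden layers grow with the
number of nodes, and its weights are large when distinct nodes are close. For
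statements uniform over many meshes, approximating the coefficients on a whole
region, as in \cite{cato}, is the more suitable method. Neither proof addresses
the effect of a learned chart on training.

\appendix

\section{Table of Notation}

\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Symbol} & \textbf{Meaning} & \textbf{Space}\\
\midrule
$S$ & Set of mesh positions & Finite subset of $\R^2$\\
$h_{ij},\ \widetilde h_{ij}$ & States before and after attention & $\R^C$\\
$\mathbf a,\ \mathbf b$ & Row coefficients as functions of position & $S\to\R^{R_\xi}$\\
$\mathbf c,\ \mathbf d$ & Column coefficients as functions of position & $S\to\R^{R_\eta}$\\
$\lambda$ & Pointwise coefficient as a function of position & $S\to\R$\\
$m_i,\ n_j$ & Weighted row and column means & $\R^{R_\xi},\ \R^{R_\eta}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of the Theoretical Results}\label{app:proofs}

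\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gate}}]
By placing networks side by side, we may assume that $F$ is scalar. The function
\[
\chi(t)=-(t+2)_++2(t+1)_+-2(t-1)_++(t-2)_+
\]
equals $t$ for $|t|\le1$ and $0$ for $|t|\ge2$. Choose $L>0$ with $|F|\le L$ on
$S\times Z$. Choose $w\in\R^2$ orthogonal to none of the finitely many differences
$x-y$ of distinct points of $S$, and scale it so that $|w\cdot(x-y)|\ge3$ for all
of them. Then for $(x,z)\in S\times Z$,
\begin{equation}\label{eq:gate}
F(x,z)=L\sum_{y\in S}\chi\Bigl(w\cdot(x-y)+\frac{F(y,z)}{L}\Bigr).
\end{equation}
Indeed, for $y=x$ the argument of $\chi$ is $F(x,z)/L\in[-1,1]$, and for $y\ne x$
it has absolute value at least $2$. For each fixed $y$ the argument is affine in
$(x,z)$, so the right side is a two-layer ReLU network.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:exact}}]
For $x\in S$ put $\mathbf a(x)=(a_r(\Phi_{\mathrm{chart}}(x)))_r$, define
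$\mathbf b,\mathbf c,\mathbf d$ likewise, and put
$\lambda(x)=\ell(\Phi_{\mathrm{chart}}(x))$. With
$m_i=\frac1W\sum_t\mathbf b(x_{it})f_{it}$ and
$n_j=\frac1H\sum_p\mathbf d(x_{pj})f_{pj}$, we have
\begin{equation}\label{eq:T}
(\T_\zeta f)_{ij}
=\mathbf a(x_{ij})\cdot m_i+\mathbf c(x_{ij})\cdot n_j+\lambda(x_{ij})f_{ij}.
\end{equation}
Take $C\ge2(R_\xi+R_\eta)+4$ divisible by $2R_\xi R_\eta$, so that all heads have
even dimension. By Lemma~\ref{lem:gate}, we can choose $\Phi_{\mathrm{pre}}$ with
\[
\Phi_{\mathrm{pre}}(x,z)=\bigl(x,\ z,\ \mathbf b(x)z,\ \mathbf d(x)z,\ 0,\dots,0\bigr)
\qquad\text{on }S\times[-M,M].
\]
In \eqref{eq:avg}, let $W_O^{\mathrm{row}}$ copy the channels holding
$\mathbf b(x)z$ into the first $R_\xi$ zero channels, and let $W_O^{\mathrm{col}}$
copy those holding $\mathbf d(x)z$ into the next $R_\eta$. All other entries of
these matrices are zero.\footnote{Only $R_\xi$ scalar row means and $R_\eta$ scalar
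column means are used. The same state is therefore obtained if each head has its
own value projection and carries one scalar, as in the proof in \cite{cato}.}
For $f\in B_M$ we have $|f_{ij}|\le M$, and so
\[
\widetilde h_{ij}=\bigl(x_{ij},\ f_{ij},\ \mathbf b(x_{ij})f_{ij},\
\mathbf d(x_{ij})f_{ij},\ m_i,\ n_j,\ 0,\dots,0\bigr).
\]
The entries after $x_{ij}$ are bounded uniformly over $f\in B_M$. The right side
of \eqref{eq:T} is a linear function of these entries, with coefficients that
depend only on $x_{ij}\in S$. By Lemma~\ref{lem:gate} again, we can choose
$\mathrm{MLP}$ so that, for all $i,j$ and all $f\in B_M$,
\[
\mathrm{MLP}(\widetilde h_{ij})=\bigl(0,\dots,0,(\T_\zeta f)_{ij}\bigr).
\]
The last channel of $\widetilde h_{ij}$ is zero. Taking
$w_{\mathrm{out}}=(0,\dots,0,1)$ and $b_{\mathrm{out}}=0$ therefore gives
$\Net(f,X)=\T_\zeta f$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm}}]
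In the block of Lemma~\ref{lem:exact}, replace each ReLU by $\rho_k$ from
\eqref{eq:adm}. After merging consecutive affine maps, $\Phi_{\mathrm{pre}}$ and
$\mathrm{MLP}$ are two-layer $\sigma$-networks. If $g_k\to g$ uniformly on $B_M$
and $g$ is bounded, then the $g_k$ eventually take values in one bounded interval,
and
\[
|\rho_k(g_k)-g_+|\le|\rho_k(g_k)-(g_k)_+|+|g_k-g|\to0
\qquad\text{uniformly on }B_M.
\]
Apply this to the hidden units of $\Phi_{\mathrm{pre}}$ and then to those of
$\mathrm{MLP}$. Every other operation, including \eqref{eq:avg}, is a fixed affine
map. Hence the outputs converge to $\T_\zeta f$ uniformly on $B_M$. For large $k$
and all $f\in B_M$,
\[
\|\Net(f,X)-\G f\|_2
\le\|\Net(f,X)-\T_\zeta f\|_2+\|\T_\zeta f-\G f\|_2
\le\enn+\erk M,
\]
which proves (i).

Once the weights are fixed, the chart enters the block only through $\mathcal A$,
and \eqref{eq:avg} does not depend on it. The same block with chart
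$\widehat\zeta$ therefore still satisfies \eqref{eq:main}. Since
$C_{\mathrm{chart}}M\delta\ge0$, this proves (ii).
\end{proof}

\end{document}
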